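# A short proof of strong convergence of the Kumam–Katchang hybrid algorithm for mixed equilibrium problems, variational inequalities, nonexpansive semigroups and strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of a theorem of Kumam and Katchang: in a real Hilbert space, their shrinking projection algorithm converges strongly to the nearest common solution of four problems, provided that a common solution exists. One inequality shows that the intermediate points of an iteration have the same limit as the iterates, and the four problems are then solved by passing to this limit. The convergence proof uses no weak topology and none of the lemmas of the original article. As in the original statement, the auxiliary equilibrium mappings are taken to be defined. We relax the original condition $\sigma_k>L_k\nu_k$ on these mappings, which turns out to hold only on one-point domains, to $\sigma_k\ge L_k\nu_k$, which admits the classical resolvents.

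## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$.

Given $A_1,\dots,A_M:C\to H$ and $\lambda_1,\dots,\lambda_M>0$, the *general system of finite variational inequalities* asks for $x_1^*,\dots,x_M^*\in C$ such that, with $x_{M+1}^*=x_1^*$,
$$\langle \lambda_lA_lx_l^*+x_{l+1}^*-x_l^*,\;x-x_{l+1}^*\rangle\ge0,\qquad \forall x\in C,\ 1\le l\le M. \tag{1}$$
The $l$th inequality says that $x_{l+1}^*=P_C(I-\lambda_lA_l)x_l^*$. A solution is therefore determined by $x_1^*$, and as in [1, 2] we identify it with this point. The solution set $GSVI(C,A_l)$ is then $\operatorname{Fix}(\mathcal P)$, where
$$\mathcal P=P_C(I-\lambda_MA_M)\cdots P_C(I-\lambda_1A_1). \tag{2}$$

For $0\le\kappa<1$, a *$\kappa$-strict pseudo-contraction* is a mapping $V:C\to C$ with
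$$\|Vx-Vy\|^2\le\|x-y\|^2+\kappa\|(I-V)x-(I-V)y\|^2,\qquad\forall x,y\in C.$$

For $F:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the solutions of the *mixed equilibrium problem* form the set
$$MEP(F,\varphi)=\{x\in C: F(x,y)+\varphi(y)\ge\varphi(x),\ \forall y\in C\}. \tag{3}$$

A *nonexpansive semigroup* $\mathcal S=\{S(s):s\ge0\}$ consists of nonexpansive self-mappings of $C$ such that $S(0)=I$, $S(s+h)=S(s)S(h)$, and every orbit $s\mapsto S(s)x$ is continuous. Its common fixed point set is $\operatorname{Fix}(\mathcal S)$.

In 2012, Kumam and Katchang [1] treated these four problems together. Their algorithm combines the shrinking projection method of Takahashi, Takeuchi and Kubota [3] with half-spaces of the kind used by Martinez-Yanes and Xu [4]. Take $x_0\in C$, $C_1=C_{1,i}=C$ and $x_1=P_{C_1}x_0$, and for $n,i\ge1$ set
$$\begin{cases}
u_n=K^{F_N}_{r_{N,n}}\cdots K^{F_1}_{r_{1,n}}x_n,\\
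w_n=\mathcal Pu_n,\\
y_{n,i}=\alpha_{n,i}x_0+(1-\alpha_{n,i})\dfrac1{t_n}\displaystyle\int_0^{t_n}S(s)W_nw_n\,ds,\\
C_{n+1,i}=\{z\in C_{n,i}:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\alpha_{n,i}(\|x_0\|^2+2\langle x_n-x_0,z\rangle)\},\\
C_{n+1}=\bigcap_{i\ge1}C_{n+1,i},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{4}$$
The mappings $W_n$ and $K_r^F$ are recalled in Section 2. Their Theorem 3.1 states that, under conditions listed in Corollary 3.2 below, $\{x_n\}$ converges strongly to the common solution nearest to $x_0$.

Theirs is the only proof of this theorem that we know. It estimates several residuals separately and then identifies a weak limit. For this it uses Opial's condition, the demiclosedness principle, two lemmas on semigroups [5, 6], results on $W$-mappings [7] and properties of $K_r^F$ [8]. The general theorems in [3] and in Chancelier [9] reduce related algorithms to a condition on a sequence of mappings. That condition must still be verified, and the verifications in [9] again use demiclosedness and a lemma on semigroup means.

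In this article we replace these tools by a squeeze. The first and last points of an iteration have the same strong limit, and no intermediate operation increases the distance to a common solution. The loss of distance at each operation therefore tends to zero. For every operation except the semigroup mean, this loss controls the displacement. The mean is handled by integrating a scalar inequality.

Several ingredients are known. Steps 1 and 2 of our proof are the usual shrinking projection argument, also used in [1]; see Kimura and Takahashi [10] for the strategy of obtaining the strong limit first. The squeeze is the basic mechanism of strongly nonexpansive mappings and sequences [11, 12], and our estimate for $\mathcal P$ is the standard one for products of averaged mappings (see [13]). The closest precedent for our treatment of $W_n$ is [9, Lemmas 13 and 14], where nested convex combinations of fixed depth are unwound. For characterizations of $\operatorname{Fix}(\mathcal S)$ by integral means, see Suzuki [14] and the references there. Our contribution is the resulting direct proof, together with Lemma 2.1, which identifies $K_r^F$ as a classical resolvent.

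## 2 Preliminaries

All limits of vectors are taken in norm. For $x,y,u\in H$ and $\mu\in\mathbb R$,
$$2\langle u-x,y-u\rangle=\|y-x\|^2-\|u-x\|^2-\|y-u\|^2, \tag{5}$$
$$\|\mu x+(1-\mu)y\|^2=\mu\|x\|^2+(1-\mu)\|y\|^2-\mu(1-\mu)\|x-y\|^2. \tag{6}$$
The point $u=P_Cx$ is characterized in $C$ by $\langle u-x,y-u\rangle\ge0$ for all $y\in C$. This gives the familiar inequalities
$$\|P_Cx-x\|^2+\|y-P_Cx\|^2\le\|y-x\|^2,\qquad\forall x\in H,\ y\in C, \tag{7}$$
$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle,\qquad\forall x,y\in H. \tag{8}$$
A mapping $A:C\to H$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y\in C$.

Let $V_1,V_2,\dots:C\to C$ be $\kappa$-strict pseudo-contractions, let $t\in[\kappa,1)$, and put $T_j=tI+(1-t)V_j$. Then $\operatorname{Fix}(T_j)=\operatorname{Fix}(V_j)$. Also $T_j$ is nonexpansive, because (6) gives
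$$\|T_jx-T_jy\|^2\le\|x-y\|^2-(1-t)(t-\kappa)\|(I-V_j)x-(I-V_j)y\|^2 .$$
Given weights $\mu_j\in(0,1)$, the *$W$-mapping* $W_n$ is defined by
$$U_{n,n+1}=I,\qquad U_{n,j}=\mu_jT_jU_{n,j+1}+(1-\mu_j)I\quad(j=n,\dots,1),\qquad W_n=U_{n,1}. \tag{9}$$
By downward induction on $j$, each $U_{n,j}$ is a nonexpansive self-mapping of $C$ that fixes every common fixed point of $T_1,T_2,\dots$.

For the equilibrium problems we consider $F:C\times C\to\mathbb R$, $\eta:C\times C\to H$, a differentiable function $\mathcal K:C\to\mathbb R$, and constants $L,\nu,\sigma>0$ such that, for all $x,y\in C$:

**(A1)** $F(x,y)+F(y,x)\le0$, and $F(\cdot,y)$ is upper semicontinuous;

**(A2)** $\eta(x,y)=-\eta(y,x)$ and $\|\eta(x,y)\|\le L\|x-y\|$;

**(A3)** $\mathcal K'$ is $\nu$-Lipschitz, and $\mathcal K$ is *$\eta$-strongly convex* with constant $\sigma$ in the sense of [8], that is,
$$\mathcal K(y)-\mathcal K(x)-\langle\mathcal K'(x),\eta(y,x)\rangle\ge\tfrac\sigma2\|x-y\|^2;$$

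**(A4)** $\sigma\ge L\nu$.

For $r>0$ and $x\in C$, we denote by $K_r^Fx$ a solution $u\in C$ of the auxiliary problem
$$F(u,y)+\varphi(y)+\tfrac1r\langle\mathcal K'(u)-\mathcal K'(x),\eta(y,u)\rangle\ge\varphi(u),\qquad\forall y\in C. \tag{10}$$
We will not need its uniqueness.

**Lemma 2.1.** *Under (A2)–(A4),*
$$\langle\mathcal K'(u)-\mathcal K'(x),\eta(y,u)\rangle=L\nu\langle u-x,y-u\rangle,\qquad\forall x,y,u\in C. \tag{11}$$
*If $\sigma>L\nu$, then $C$ has only one point.*

*Proof.* Put $J=\mathcal K'/\nu$. Add the inequality in (A3) to the one with $x$ and $y$ exchanged, and divide by $L\nu$. This gives the second inequality in
$$\|x-y\|^2\le\frac{\sigma}{L\nu}\|x-y\|^2\le\Big\langle Jx-Jy,\frac{\eta(x,y)}L\Big\rangle\le\|x-y\|^2 .$$
The last inequality holds because both vectors have norm at most $\|x-y\|$. So equality holds throughout, which for $x\ne y$ requires $\sigma=L\nu$. By the equality case of the Cauchy–Schwarz inequality, $\eta(x,y)=L(Jx-Jy)$ and $\|Jx-Jy\|=\|x-y\|$. Hence the left side of (11) is $L\nu\langle Ju-Jx,Jy-Ju\rangle$. Since $J$ preserves distances, (5) shows that this equals the right side. $\square$

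The next lemma provides the inequality on which the proof rests. For a mapping $R:C\to C$, a point $p\in C$ and a constant $c>0$, it reads
$$c\|Rx-x\|^2\le\|x-p\|^2-\|Rx-p\|^2,\qquad\forall x\in C. \tag{12}$$

**Lemma 2.2.** *Inequality (12) holds in each of the following cases.*

*(a) $R=K_r^F$, where (A1)–(A4) hold, $p\in MEP(F,\varphi)$ and $c=1$.*

*(b) $R=\mathcal P$, where each $A_l$ is $\beta_l$-inverse-strongly monotone, $0<\lambda_l<2\beta_l$, $p\in\operatorname{Fix}(\mathcal P)$, and $c>0$ is a suitable constant. Moreover, $\mathcal P$ is nonexpansive.*

*(c) $R=U_{n,j}$, where $j\le n$, $p\in\bigcap_i\operatorname{Fix}(T_i)$ and $c=(1-\mu_j)/\mu_j$.*

*Proof.* (a) Let $u=K_r^Fx$. Since $\varphi$ is proper, (3) and (10) show that $\varphi(p)$ and $\varphi(u)$ are finite. Add (10) with $y=p$ to $F(p,u)+\varphi(u)\ge\varphi(p)$. By (A1) and (11) we get $\langle u-x,p-u\rangle\ge0$, which is (12) by (5).

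(b) Apply the $2M$ factors of (2) one after another to two points $x,y\in C$. Let $d_0=x-y,\ d_1,\dots,\ d_{2M}=\mathcal Px-\mathcal Py$ be the successive differences. At a factor $P_C$, (8) gives
$$\|d_{m-1}\|^2-\|d_m\|^2\ge\|d_{m-1}-d_m\|^2.$$
At a factor $I-\lambda_lA_l$, we have $d_m=d_{m-1}-\lambda_le$ with $\langle d_{m-1},e\rangle\ge\beta_l\|e\|^2$, so
$$\|d_{m-1}\|^2-\|d_m\|^2\ge(2\beta_l/\lambda_l-1)\|d_{m-1}-d_m\|^2.$$
Let $c_0>0$ be the least of $1$ and the numbers $2\beta_l/\lambda_l-1$. Summing over $m$, we obtain
$$\|d_0\|^2-\|d_{2M}\|^2\ge c_0\sum_{m=1}^{2M}\|d_{m-1}-d_m\|^2\ge\frac{c_0}{2M}\|d_0-d_{2M}\|^2.$$
Thus $\mathcal P$ is nonexpansive, and the choice $y=p$ gives (12).

(c) Put $a=T_jU_{n,j+1}x$. Then $\|a-p\|\le\|x-p\|$, so (6) gives $\|Rx-p\|^2\le\|x-p\|^2-\mu_j(1-\mu_j)\|a-x\|^2$. Now use $Rx-x=\mu_j(a-x)$. $\square$

## 3 Main result

We now prove the convergence theorem, keeping only the hypotheses that the proof uses.

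**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Assume that:*

*(i) for $1\le k\le N$, the data $F_k,\eta_k,\mathcal K_k$ satisfy (A1)–(A4) with constants $L_k,\nu_k,\sigma_k$, the numbers $r_{k,n}>0$ satisfy $\liminf_n r_{k,n}>0$, and the mappings $K^{F_k}_{r_{k,n}}:C\to C$ are defined, that is, (10) is solvable;*

*(ii) for $1\le l\le M$, $A_l:C\to H$ is $\beta_l$-inverse-strongly monotone and $0<\lambda_l<2\beta_l$;*

*(iii) $V_1,V_2,\dots:C\to C$ are $\kappa$-strict pseudo-contractions, $T_j=tI+(1-t)V_j$ with $t\in[\kappa,1)$, and $W_n$ is given by (9) with $0<\mu_j<1$;*

*(iv) $\mathcal S$ is a nonexpansive semigroup on $C$, $t_n>0$ and $\limsup_n t_n>0$;*

*(v) $\alpha_{n,i}\in(0,1)$ and $\lim_n\alpha_{n,1}=0$.*

*Suppose that*
$$\Theta:=\operatorname{Fix}(\mathcal S)\cap\bigcap_{j\ge1}\operatorname{Fix}(T_j)\cap\bigcap_{k=1}^NMEP(F_k,\varphi)\cap GSVI(C,A_l)\ne\emptyset .$$
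*Then the sequence $\{x_n\}$ in (4) is well defined and converges strongly to $P_\Theta x_0$, the unique point of $\Theta$ nearest to $x_0$.*

*Proof.* Write $\bar S_nx=\frac1{t_n}\int_0^{t_n}S(s)x\,ds$. This mapping is nonexpansive and fixes each point of $\operatorname{Fix}(\mathcal S)$. Put
$$u_n^0=x_n,\qquad u_n^k=K^{F_k}_{r_{k,n}}u_n^{k-1}\quad(1\le k\le N),\qquad v_n=\bar S_nW_nw_n,$$
so that $u_n=u_n^N$. Whenever $x_n$ is defined and $p\in\Theta$, Lemma 2.2 gives
$$\|v_n-p\|\le\|W_nw_n-p\|\le\|w_n-p\|\le\|u_n^N-p\|\le\dots\le\|u_n^0-p\|=\|x_n-p\|. \tag{13}$$
The argument has four steps.

**Step 1.** *The sequence is well defined, and $\Theta\subset C_n$ for all $n$.*

Suppose that $C_n$ is closed and convex and contains $\Theta$, as is the case for $n=1$. Then $x_n$ is defined. The inequalities in (4) are affine in $z$ once $\|z\|^2$ is cancelled, so $C_{n+1}$ is closed and convex. For $p\in\Theta$, (6) and (13) give
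$$\begin{aligned}\|y_{n,i}-p\|^2&\le\alpha_{n,i}\|x_0-p\|^2+(1-\alpha_{n,i})\|x_n-p\|^2\\&=\|x_n-p\|^2+\alpha_{n,i}\big(\|x_0\|^2-\|x_n\|^2+2\langle x_n-x_0,p\rangle\big).\end{aligned}$$
Hence $p\in C_{n+1}$.

**Step 2.** *The sequences $\{x_n\}$ and $\{v_n\}$ converge to the same point $z\in C$.*

By (7) applied to $C_n$,
$$\|x_n-x_0\|^2+\|y-x_n\|^2\le\|y-x_0\|^2,\qquad\forall y\in C_n. \tag{14}$$
Taking $y\in\Theta$ shows that $\|x_n-x_0\|$ is bounded. Taking $y=x_m$ with $m\ge n$ shows that it is nondecreasing, and then that $\{x_n\}$ is a Cauchy sequence. The limit $z$ lies in every $C_n$. Since $z\in C_{n+1,1}$,
$$\|y_{n,1}-z\|^2\le\|x_n-z\|^2+\alpha_{n,1}(\|x_0\|^2+2\langle x_n-x_0,z\rangle)\to0.$$
Therefore $v_n=(y_{n,1}-\alpha_{n,1}x_0)/(1-\alpha_{n,1})\to z$.

**Step 3.** *The intermediate points converge to $z$.*

Fix $p\in\Theta$. We use the following squeeze.

> $(*)$ Let the mappings $R_n$ satisfy (12) with $c$ independent of $n$. If $a_n\to z$, $b_n\to z$ and $\|b_n-p\|\le\|R_na_n-p\|$, then $R_na_n\to z$.

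Indeed, $c\|R_na_n-a_n\|^2\le\|a_n-p\|^2-\|b_n-p\|^2\to0$.

By Lemma 2.2, we may apply $(*)$ along (13) from right to left, always with $b_n=v_n$. This gives in turn
$$u_n^1\to z,\quad\dots,\quad u_n^N\to z,\quad w_n\to z,\quad W_nw_n\to z. \tag{15}$$
Now suppose that $U_{n,j}w_n\to z$ for some fixed $j$, as (15) shows for $j=1$. By (9),
$$T_jU_{n,j+1}w_n=w_n+\mu_j^{-1}(U_{n,j}w_n-w_n)\to z.$$
Since $\|T_jU_{n,j+1}w_n-p\|\le\|U_{n,j+1}w_n-p\|$, we may take this sequence as $b_n$ in $(*)$, with $R_n=U_{n,j+1}$ and $a_n=w_n$. Thus $U_{n,j+1}w_n\to z$. By induction,
$$U_{n,j+1}w_n\to z\quad\text{and}\quad T_jU_{n,j+1}w_n\to z,\qquad\forall j\ge1. \tag{16}$$

**Step 4.** *The point $z$ belongs to $\Theta$ and equals $P_\Theta x_0$.*

(1) The mappings $T_j$ and $\mathcal P$ are continuous. So (16) gives $T_jz=z$ for all $j$, and (15) with $w_n=\mathcal Pu_n^N$ gives $\mathcal Pz=z$.

(2) For $y\in C$ and $1\le k\le N$, (10) and (11) give
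$$F_k(u_n^k,y)+\varphi(y)+\frac{L_k\nu_k}{r_{k,n}}\langle u_n^k-u_n^{k-1},y-u_n^k\rangle\ge\varphi(u_n^k).$$
The third term tends to $0$ by (15) and (i). The semicontinuity of $F_k(\cdot,y)$ and $\varphi$ now yields $F_k(z,y)+\varphi(y)\ge\varphi(z)$. Hence $z\in MEP(F_k,\varphi)$.

(3) Since $\|\bar S_nz-v_n\|\le\|z-W_nw_n\|\to0$, we have $\bar S_nz\to z$. Put $g(s)=\|S(s)z-z\|^2$. For $s,h\ge0$,
$$g(s)\le2\langle z-S(s)z,z-p\rangle,\qquad g(h)\le2g(s)+2g(s+h).$$
The first inequality is $\|S(s)z-p\|^2\le\|z-p\|^2$ expanded. The second follows from the triangle inequality and $\|S(h)z-S(s+h)z\|\le\|z-S(s)z\|$. When $t_n>h$, integrate the second over $s\in[0,t_n-h]$ and then use the first:
$$\Big(1-\frac h{t_n}\Big)g(h)\le\frac4{t_n}\int_0^{t_n}g(s)\,ds\le8\langle z-\bar S_nz,z-p\rangle .$$
The right side tends to $0$, so $S(h)z=z$ whenever $0\le h<\limsup_nt_n$. As $S(h)=S(h/m)^m$ for every $m\ge1$, it follows that $z\in\operatorname{Fix}(\mathcal S)$.

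Thus $z\in\Theta$. Letting $n\to\infty$ in (14) gives $\|z-x_0\|^2+\|y-z\|^2\le\|y-x_0\|^2$ for all $y\in\Theta$. So $z$ is the unique point of $\Theta$ nearest to $x_0$. $\square$

The theorem of [1] is a special case. Its statement leaves the conditions on $\varphi$ and $\mu_j$ to the preliminaries of that article: $\varphi$ is real-valued, convex and lower semicontinuous, and the weights are the usual ones, $0<\mu_j\le b<1$. (Zero weights must be excluded in general, since $\mu_1=0$ gives $W_n=I$.)

**Corollary 3.2** (Kumam and Katchang [1, Theorem 3.1])**.** *With $\varphi$ and $\mu_j$ as just described, assume (ii), (iii) and $\Theta\neq\emptyset$. Let $\mathcal S$ be a nonexpansive semigroup, let $\{t_n\}$ be positive and divergent, and let $\alpha_{n,i}\in(0,1)$ tend to $0$ for each $i$. For each $k$, let $r_{k,n}>0$ with $\liminf_nr_{k,n}>0$, and let (A1)–(A3) hold with $\sigma_k>L_k\nu_k$. Assume also the remaining convexity, affinity, weak continuity and coercivity conditions of [1, (H2), (H3) and Theorem 3.1(i)–(iii)]. Then the sequence (4) converges strongly to $P_\Theta x_0$.*

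*Proof.* A positive divergent sequence has positive upper limit, and $\sigma_k>L_k\nu_k$ implies (A4). The existence of the mappings $K_r^{F_k}:C\to C$ is part of the statement in [1]. It also follows from the other hypotheses: by Lemma 2.1, $C=\Theta=\{p\}$, and $u=p$ solves (10). So Theorem 3.1 applies, and the remaining conditions are not needed. $\square$

**Remark 3.3.** By Lemma 2.1, the strict inequality printed in [1] makes that statement degenerate. The proof of Theorem 3.1 makes no use of this. Conditions (A2)–(A4) hold on every $C$ for the classical choice $\eta(x,y)=x-y$, $\mathcal K=\frac12\|\cdot\|^2$, $\sigma=L=\nu=1$, which is used for mixed equilibrium problems in [15]. It also matters that we do not require $\mathcal K'$ to be weak-to-strong continuous, as [1] does. That requirement excludes the classical choice when $C=H$ is infinite-dimensional.

## 4 Deduced theorems

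We close with two consequences of Theorem 3.1. The first shows that, on any $C$, the solvability of (10) follows from standard convexity assumptions. Its proof is the usual application of Fan's lemma [16, Lemma 1], which states the following. Let $X$ be a nonempty subset of a Hausdorff topological vector space, and let $G(y)$, $y\in X$, be closed sets, at least one of them compact. If the convex hull of every finite set $Y\subset X$ lies in $\bigcup_{y\in Y}G(y)$, then $\bigcap_{y\in X}G(y)\neq\emptyset$.

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.1 other than the solvability of (10). Suppose that $\varphi$ is convex, and that each $F_k$ is concave in its first variable, convex in its second, and zero on the diagonal. Then (10) is solvable, and the sequence (4) converges strongly to $P_\Theta x_0$.*

Condition (H2) of [1] prints "convex" for the first variable, but Step 4 of the proof there uses concavity. Theorem 3.1 needs neither.

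*Proof.* Fix $k$, $r>0$ and $x\in C$. Put $\gamma=L_k\nu_k/r$ and $X=\{y\in C:\varphi(y)<\infty\}$. For $y\in X$, let $G(y)=\{u\in C:\Psi(u,y)\ge0\}$, where
$$\Psi(u,y)=F_k(u,y)+\varphi(y)-\varphi(u)+\gamma\langle u-x,y-u\rangle .$$
The function $\Psi(\cdot,y)$ is concave and upper semicontinuous, so $G(y)$ is closed and convex. The proper lower semicontinuous convex function $\varphi-F_k(\cdot,y)$ has a continuous affine minorant, so $\Psi(u,y)\le a+b\|u\|-\gamma\|u\|^2$ for some $a,b$ independent of $u$. Hence $G(y)$ is bounded, and therefore weakly compact.

If $u=\sum_m\theta_my_m$ is a convex combination of points of $X$, then $0=\Psi(u,u)\le\sum_m\theta_m\Psi(u,y_m)$, so $u$ lies in some $G(y_m)$. Fan's lemma in the weak topology gives a point common to all the sets $G(y)$. By (11), this point solves (10). Now apply Theorem 3.1. $\square$

The second consequence covers the reduced algorithms of [1, Section 4].

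**Corollary 4.2.** *In (4), replace any of the four mappings $K^{F_N}_{r_{N,n}}\cdots K^{F_1}_{r_{1,n}}$, $\mathcal P$, $W_n$, $\bar S_n$ by the identity. Delete the corresponding hypotheses from Theorem 3.1 and the corresponding sets from the definition of $\Theta$. If the remaining hypotheses hold and the new set $\Theta$ is nonempty, then $\{x_n\}$ converges strongly to $P_\Theta x_0$.*

*Proof.* Apply Theorem 3.1 with the following choices, respectively:

- $F_k=0$ and $\varphi=0$, with the classical $\eta_k$ and $\mathcal K_k$;
- $A_l=0$ for all $l$;
- $V_j=I$ for all $j$;
- $S(s)=I$ for all $s$.

In each case the mapping becomes the identity and its solution set becomes $C$. $\square$
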